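\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\MA}{\mathrm{MA}}

\title{On the Hardness of Beating Factor Two in the Stochastic\\ $k$-Server Problem with Server-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic $k$-server problem, $k$ mobile servers answer an IID stream of requests, and the aim is to minimize the average cost. Cogill and Lall proved that some decentralized policy, given by a fixed assignment of locations to servers, costs at most twice the optimum. This holds even when travel and processing costs depend on the server. We show that for server-dependent costs, with $k$ part of the input, their constant is an exact complexity threshold. For data written in unary, the decision version of approximating the optimal cost within a fixed factor $\rho$ is NP-complete if $\rho\ge2$ and PSPACE-complete if $1<\rho<2$.

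We also show that, unless $\PSPACE=\MA$, policies of polynomial circuit size cannot guarantee any fixed factor below two in this model. Such policies may use full communication, memory, randomization and unlimited offline computation. The lower bounds hold on the line, with uniform requests, common travel costs, and processing costs that take two values. They do not cover identical servers.
\end{abstract}

\section{Introduction}

A team of vehicles answering requests for service can avoid communication by dividing the requests in advance. Cogill and Lall \cite{CL} showed that little is lost by doing so when the requests are IID. They place the servers so as to minimize the expected cost of a single request, and permanently assign each location to the server that would be cheapest from this placement. The resulting policy is within a factor of two of an optimal centralized policy. Section 5.1 of their paper proves this for teams whose members have different travel and processing costs. It is natural to ask whether a designer who is willing to use communication and computation can guarantee more.

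Later work on the stochastic $k$-server problem has mostly varied the request process or the benchmark. Dehghani et al.\ \cite{DEHLS} consider distributions that change over time. Christou \cite{Christou} and Kumar et al.\ \cite{KLNP} show that, for identical servers, serving from fixed medians is $O(\log k)$-competitive against the offline optimum. For servers that are not interchangeable, there are competitive bounds under adversarial requests \cite{Castenow} and hardness results for the offline problem \cite{GKP}. We know of no earlier hardness result for the IID model of \cite{CL} that reaches the factor two.

The closest lower bounds concern other stochastic control problems. Condon et al.\ \cite{CFLS} derived PSPACE-hardness of approximation from interactive proofs. Papadimitriou et al.\ \cite{PPSW} proved such hardness, for some constant factor, for the optimal online policy in stochastic matching. Liberatore \cite{Liberatore} and Allender et al.\ \cite{AAKMR} gave conditional lower bounds on the size of policies for factored Markov decision processes. The latter work covers approximate policies, and its idea of making a good policy act as a prover is one that we use. In a general factored process, however, the dynamics can force the controller to accept the verifier's coins and to stand by its earlier messages. Servers can undo any move at the price of making it. This is why the factor two is achievable, and it is the main obstacle to a matching lower bound.

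In this paper we prove a matching lower bound for the model with server-dependent costs. Approximating the optimal cost within a factor of two is an NP problem by \cite{CL}, while every smaller fixed factor turns out to be PSPACE-hard. Moreover, unless $\PSPACE=\MA$, there are instances on which no policy of polynomial size achieves the smaller factor. Under this assumption, the lookup table of \cite{CL} has the best worst-case guarantee among all efficiently implementable policies for this model, centralized or not. The proof uses an interactive proof in which a dishonest prover may discard coins and rewrite the past, but pays essentially the full factor two for doing so. We also answer, for this model, the question in \cite{CL} of whether constant-factor $k$-median algorithms carry over. A short reduction shows that they do not unless $\mathrm{P}=\mathrm{NP}$.

\section{Problem formulation}

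In this section we describe the model and record two facts about it. An instance consists of a finite set $\cS$, a probability mass function $p$ on $\cS$, and, for each server $u\in\{1,\dots,k\}$, a metric $d_u$ on $\cS$ and a processing cost $c_u:\cS\to\mathbb{R}_+$. A \emph{configuration} $x\in\cS^k$ lists the server locations. In each period a request $s$ is drawn independently from $p$. One server $u$ is dispatched, moves to $s$, and pays $d_u(x_u,s)+c_u(s)$.

A policy may depend on the whole past and may be randomized. Its average cost is the upper limit of its expected cost per period. Let $J^*$ be the least average cost. It is attained by a state-feedback policy \cite{Puterman}, and by Lemma~\ref{lem:basic}(a) below it does not depend on the initial configuration. The associated static problem is
\[
M=\min_{x\in\cS^k}\ \sum_{s\in\cS}p(s)\min_u\{d_u(x_u,s)+c_u(s)\}.
\]
Fix a minimizing $x$, and let $\mu_d$ be the decentralized policy that always assigns $s$ to the same minimizing $u$. Writing $J(\mu_d)$ for its average cost, the bounds proved in \cite[Section 5.1]{CL} are
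\begin{equation}\label{eq:CL}
M\le J^*\le J(\mu_d)\le 2M .
\end{equation}

In a \emph{unary instance} $I$, the $d_u$ and $c_u$ are integer valued, the probabilities have a common denominator $Q$, and all numbers are written in unary. We write $|I|$ for the length of the description. A \emph{line instance} is a unary instance in which $\cS\subset\mathbb{Z}$, every $d_u$ is the usual distance, $p$ is uniform, and the processing costs take only the value $0$ and one positive value. Server $u$ is \emph{eligible} for $s$ if $c_u(s)=0$.

For a fixed $\rho>1$, the problem $\Gap_\rho$ has as input a unary instance and a rational $\lambda>0$ with unary numerator and denominator. The task is to decide whether $J^*\le\lambda$ or $J^*>\rho\lambda$, given that one of these holds.

A \emph{controller} is a Boolean circuit that maps the configuration, the request, a memory word and fresh random bits to a server and a new memory word. Its size counts inputs and gates. The circuit may depend on the instance in an arbitrary way. For example, $\mu_d$ is a controller of polynomial size that reads only the request.

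Let $W_L(x)$ be the least expected total cost of $L$ periods starting from $x$, and let $R$ be the sum of the diameters of the $d_u$. The following lemma is standard.

\begin{lem}\label{lem:basic}
(a) Suppose a strategy may also move servers between requests, paying the distance traveled. Then from any configuration there is a policy whose total cost, over any horizon, exceeds that of the strategy by at most $R$. This also holds for pseudometrics.

(b) We have $\min_xW_L(x)\le LJ^*\le\max_xW_L(x)$, and $|W_L(x)-LJ^*|\le R$ for all $x$.
\end{lem}

\begin{proof}
For (a), simulate the strategy and dispatch the same server to each request. Apart from the difference in starting points, each real server follows a shortcut of its simulated path. For (b), every block of $L$ periods has expected cost at least $\min_xW_L(x)$, and playing optimally within each block costs at most $\max_xW_L(x)$ per block. These two numbers differ by at most $R$, by (a).
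\end{proof}

\section{Main result}

In this section we show that the constant in (\ref{eq:CL}) is the best possible, both for estimating the optimal cost and for implementing a policy.

\begin{thm}\label{thm:value}
For every fixed $1<\rho<2$, the problem $\Gap_\rho$ is PSPACE-complete. It remains PSPACE-hard on line instances.
\end{thm}

\begin{thm}\label{thm:policy}
Assume $\PSPACE\ne\MA$. For every $1<\rho<2$ and every constant $C$, there are infinitely many line instances $I$ on which every controller of size at most $|I|^C$ has average cost greater than $\rho J^*$, from every initial configuration and memory word.
\end{thm}

Here MA is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. If $\PSPACE=\MA$, then the polynomial hierarchy collapses. Both theorems follow from one reduction, which is proved in Section~\ref{sec:hard}. It starts from the PSPACE-complete problem of evaluating a closed prenex quantified Boolean formula with a 3CNF matrix.

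\begin{lem}\label{lem:reduction}
Fix an integer $K\ge10$. From such a formula $\Psi$ one can compute in polynomial time a line instance, a rational $\theta>0$ and an integer $L$, all written in unary, with the following properties.
\begin{enumerate}
\item If $\Psi$ is true, then $J^*\le(1+36/K)\,\theta$.
\item If $\Psi$ is false, then $W_L(x)\ge(2-21/K)\,\theta L$ for all $x$, and hence $J^*\ge(2-21/K)\,\theta$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Theorem~\ref{thm:value}.}
Choose $K\ge 10$ so that
\begin{equation}\label{eq:K}
\rho\,(1+36/K)<2-21/K .
\end{equation}
Lemma~\ref{lem:reduction} with $\lambda=(1+36/K)\theta$ gives hardness. For membership, take a polynomially bounded $L$ with $R/L<(\rho-1)\lambda/2$. By Lemma~\ref{lem:basic}(b), the number $W_L(x)/L$ separates the two cases. It can be computed in polynomial space by evaluating the dynamic programming recursion depth first, since $Q^LW_L(x)$ is an integer of polynomial length. \hfill$\blacksquare$

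\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:policy}.}
Suppose the conclusion fails for some $\rho$ and $C$. An optimal state-feedback policy is a finite circuit, so after increasing $C$ we may assume that there are no exceptional instances at all. Choose $K$ as in (\ref{eq:K}), and let $I,\theta,L$ be obtained from $\Psi$.

A proof that $\Psi$ is true consists of a controller of size at most $|I|^C$, a configuration and a memory word. The verifier estimates the expected cost of $L$ periods from this state by repeated simulation.

If $\Psi$ is true, some controller of this size has average cost at most $\rho(1+36/K)\theta$. From at least one of its finitely many states, its expected cost over $L$ periods is then at most $\rho(1+36/K)\theta L$. If $\Psi$ is false, this expectation is at least $(2-21/K)\theta L$ for every controller and state. The gap is at least inverse polynomial and the cost of a run is polynomially bounded. By Hoeffding's inequality, polynomially many runs distinguish the cases. Hence $\PSPACE=\MA$. \hfill$\blacksquare$

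\medskip
Theorem~\ref{thm:policy} cannot be made unconditional without proving a circuit lower bound. Indeed, if $\PSPACE\subseteq\mathrm{P/poly}$, then the optimal $L$-period policy, repeated with the help of a counter, is a controller of size polynomial in $|I|$ and $L$. If $M>0$, then $J^*\ge1/Q$, so $L\ge RQ/(\rho-1)$ gives average cost at most $\rho J^*$. If $M=0$, then $\mu_d$ is optimal.

\section{Constructing hard instances}\label{sec:hard}

In this section we prove Lemma~\ref{lem:reduction}. The instance has two depots at distance one, and servers called \emph{couriers} are occasionally summoned from one depot to the other. A summoned courier pays one if it stays and two if it returns. It can stay only if its name is entered, as a verifier's coin, in a transcript of an interactive proof of $\Psi$. The transcript is stored in the positions of other servers, called \emph{clerks}, and very frequent requests enforce its validity. Each entry costs about $1/K$ to write. If $\Psi$ is true, every entry is written once. If $\Psi$ is false, nearly every entry that is kept has to be rewritten $K$ times, which is as expensive as sending the courier back.

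\subsection{Transcripts}

Let $\Psi$ have $n$ variables, and let $\delta$ be the larger of $2n$ and three times the number of clauses. Put
\[
m=n(n+1),\qquad T=K(m+1)^K,\qquad N=KT,\qquad D=2N\delta .
\]
Let $b$ be the least prime with $b\ge6KTmD$, and let $\F$ be the field with $b$ elements. All these numbers are polynomially bounded because $K$ is fixed. Note that $T\ge K3^K\ge K^4$.

We use the polynomials from Shen's version \cite{Shen} of the proof that $\mathrm{IP}=\PSPACE$ \cite{LFKN,Shamir}. Let $f_0\in\F[z_1,\dots,z_n]$ be the product over the clauses of $1-\prod_l(1-l)$, where $l$ runs over the literals of the clause, read as $z_v$ or $1-z_v$. For $v=n,n-1,\dots,1$, linearize each of the $n$ variables and then eliminate the quantifier of $z_v$. This takes $m$ steps of the form
\begin{equation}\label{eq:rec}
f_i(z)=\alpha_i\bigl(z,\,f_{i-1}(z^{i,0}),\,f_{i-1}(z^{i,1})\bigr).
\end{equation}
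If step $i$ acts on the variable $z_v$, then $z^{i,0}$ and $z^{i,1}$ denote $z$ with that coordinate set to $0$ and $1$. The value $\alpha_i(z,\xi_0,\xi_1)$ is $(1-z_v)\xi_0+z_v\xi_1$ for a linearization, $\xi_0\xi_1$ for $\forall$, and $\xi_0+\xi_1-\xi_0\xi_1$ for $\exists$.

Linearization preserves values on $\{0,1\}^n$ and does not increase total degree. Quantifiers are applied only to multilinear polynomials. Thus every $f_i$ has total degree at most $\delta$, and $f_m$ is the constant $1$ if $\Psi$ is true and $0$ otherwise.

A \emph{transcript} is a sequence of at most $N$ rounds. Round $h$ consists of a \emph{coin} $r_h\in\F$ and univariate polynomials $g_{h,0},\dots,g_{h,m-1}$ over $\F$ of degree at most $D$. By induction on $h$, we attach to round $h$ some \emph{claims} and curves $\gamma_{h,0},\dots,\gamma_{h,m-1}:\F\to\F^n$. A claim at level $i$ is a pair $(z,\omega)\in\F^n\times\F$, and it is \emph{true} if $f_i(z)=\omega$.
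\begin{enumerate}
\item At level $m$, round $h$ has the single claim $(0,1)$.
\item At level $i$, for $1\le i<m$, it has the claims $\bigl(\gamma_{e,i}(r_h),\,g_{e,i}(r_h)\bigr)$ for $e=1,\dots,h-1$.
\item For $1\le i\le m$, the curve $\gamma_{h,i-1}$ is the Lagrange interpolant determined by
\[
\gamma_{h,i-1}(2\nu-1)=z^{i,0},\qquad\gamma_{h,i-1}(2\nu)=z^{i,1}
\]
for all $\nu$, where $(z,\omega)$ is the $\nu$th claim of round $h$ at level $i$. It is zero if there are no such claims. Its degree is less than $2N$.
\end{enumerate}
The transcript is \emph{accepted} if in every round $h$ we have $g_{h,0}=f_0\circ\gamma_{h,0}$, and for all $i$ and $\nu$ the $\nu$th claim $(z,\omega)$ at level $i$ satisfies
\begin{equation}\label{eq:test}
\omega=\alpha_i\bigl(z,\,g_{h,i-1}(2\nu-1),\,g_{h,i-1}(2\nu)\bigr).
\end{equation}
Acceptance can be tested in polynomial time. The empty transcript is accepted, as is every prefix of an accepted transcript.

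Merging claims along a curve is a standard device, going back to \cite{LFKN}. The feature that we need is that each new coin is applied to \emph{all} earlier messages, so that a lie which survives one coin is tested again by the next.

If $\Psi$ is true, the \emph{honest} choice $g_{h,i}=f_i\circ\gamma_{h,i}$ makes every claim true. By (\ref{eq:rec}) it is accepted for every sequence of coins, and round $h$ depends only on $r_1,\dots,r_h$. For false formulas we have the following.

\begin{lem}\label{lem:marks}
Suppose $\Psi$ is false. One can declare certain accepted transcripts $\pi$ to be \emph{marked}, and give each of them a set $B(\pi)\subseteq\F$ of size at most $D+1$, so that every accepted transcript has the following properties.
\begin{enumerate}
\item At most $m$ of its prefixes are marked.
\item Each coin $r_h$ lies in $B(\pi)$ for some marked prefix $\pi$ of length at most $h$.
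\end{enumerate}
\end{lem}

\begin{proof}
Call $g_{h,i}$ \emph{wrong} if it differs from $f_i\circ\gamma_{h,i}$. Comparing (\ref{eq:rec}) with (\ref{eq:test}), we see that if round $h$ has a false claim at level $i$, then $g_{h,i-1}$ is wrong. In particular $g_{1,m-1}$ is wrong.

Let $\ell_0=m$, and for $h\ge1$ let $\ell_h$ be the least $i$ such that $g_{e,i}$ is wrong for some $e\le h$. This sequence is nonincreasing, and it stays positive because $g_{h,0}$ is never wrong. Mark the prefix of length $h$ if $\ell_h<\ell_{h-1}$. This depends only on that prefix, the prefix of length one is marked, and property 1 holds.

For a marked $\pi$ of length $e$, put $i=\ell_e$ and
\[
B(\pi)=\{r_e\}\cup\{r\in\F\mid g_{e,i}(r)=f_i(\gamma_{e,i}(r))\}.
\]
Since $g_{e,i}$ is wrong and both polynomials have degree at most $D$, we have $|B(\pi)|\le D+1$.

Given $h$, let $\pi$ be the longest marked prefix of length $e\le h$. If $e=h$, then $r_h\in B(\pi)$. Otherwise $\ell_h=\ell_e=i$ with $1\le i<m$, so $g_{h,i-1}$ is not wrong. The claim $(\gamma_{e,i}(r_h),g_{e,i}(r_h))$ is therefore true, and again $r_h\in B(\pi)$.
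\end{proof}

For an accepted $\tau$, let $U(\tau)$ be the union of $B(\pi)$ over its marked prefixes. This set contains every coin of $\tau$ and has at most $m(D+1)$ elements. A coin outside $U(\tau)$ can be entered only by creating a new marked prefix, and only $m$ of these fit in one transcript. The next lemma turns this shortage into a bound on rewriting. The counting is in the spirit of the lower bounds for data structures maintained as a bounded number of static parts \cite{BS,Mehlhorn}.

\begin{lem}\label{lem:rewrite}
Suppose $\Psi$ is false, and let $\tau_0,\dots,\tau_T$ be accepted transcripts. Let $\cT\subseteq\{1,\dots,T\}$, and let $j_t$, $t\in\cT$, be distinct elements of $\F$ such that
\[
j_t\notin U(\tau_v)\ \text{ for } v<t,\qquad j_t\text{ is a coin of }\tau_v\ \text{ for } t\le v\le T .
\]
Let $P_v$ be the number of prefixes of $\tau_{v-1}$ that are not prefixes of $\tau_v$. Then
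\[
\sum_{v=1}^TP_v\ge K\bigl(|\cT|-(m+1)^K\bigr).
\]
\end{lem}

\begin{proof}
For $t\in\cT$ and $v\ge t$, let $\pi_t(v)$ be the shortest prefix of $\tau_v$ whose last coin is $j_t$. Say that $t$ is \emph{rewritten} at $v>t$ if $\pi_t(v)\ne\pi_t(v-1)$. In that case $\pi_t(v-1)$ is not a prefix of $\tau_v$. Different $t$ give different prefixes, so at most $P_v$ indices are rewritten at $v$. It therefore suffices to show that at most $(m+1)^K$ indices are rewritten fewer than $K$ times.

A \emph{lifetime} of a marked transcript is a maximal interval of indices $v\in\{0,\dots,T\}$ for which it is a prefix of $\tau_v$. Each index belongs to at most $m$ lifetimes.

Suppose $t$ is rewritten fewer than $K$ times. Then $\{t,\dots,T\}$ splits into at most $K$ intervals on which $\pi_t$ is constant. On each of them, $\pi_t$ has a marked prefix $\pi$ with $j_t\in B(\pi)$, and the interval lies within a lifetime of $\pi$. That lifetime contains no $v<t$, because $j_t\notin U(\tau_v)$. Hence $\{t,\dots,T\}$ is exactly the union of at most $K$ lifetimes.

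Start from $t_0=T+1$. As long as $t_i>t$, choose one of these lifetimes that contains $t_i-1$, and let $t_{i+1}$ be its first index. No lifetime is chosen twice, so we arrive at $t$ in at most $K$ steps. Whatever $t$ is, each step selects one of the at most $m$ lifetimes containing $t_i-1$. The number of possible $t$ is thus at most $m+m^2+\dots+m^K\le(m+1)^K$.
\end{proof}

\subsection{The instance}

Let $a=\lfloor(1-1/K)b/2\rfloor$. A \emph{record} is a pair $(A,\tau)$, where $A\subseteq\F$ is a \emph{roster} with $|A|\ge a$ and $\tau$ is an accepted transcript. The record \emph{requires} $j\in\F$ if $j\in A$ and $j$ is not a coin of $\tau$.

Records are stored with an error-correcting code, so that every change has a definite price. Give the rosters, the transcripts and a blank symbol distinct, efficiently readable binary names of a common polynomial length $\kappa$. Let $q$ be the least prime with $q\ge2\kappa$. Read a name as the coefficient list of a polynomial over the field with $q$ elements, and write each of its $q$ values as a unit vector in $\{0,1\}^q$. Two such polynomials differ at more than $q/2$ arguments. Thus distinct codewords differ in at least $q$ and at most $2q$ bits.

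A record $(A,\tau)$ is represented by the following Boolean variables.
\begin{itemize}
\item A \emph{roster register} holds the codeword of $A$.
\item For $1\le h\le N$, the $h$th \emph{log register} holds the codeword of the entire prefix of $\tau$ of length $h$, or of the blank if $\tau$ is shorter.
\item For $j\in\F$, a \emph{flag} $y_j$ is true exactly when $j$ is required.
\end{itemize}
A polynomial-size circuit, constructible in polynomial time, tests whether an assignment has this form. Adding one variable per gate gives a CNF formula $\Phi$ whose satisfying assignments correspond exactly to records. Let $V\ge q$ be its number of variables. We give flags and gate variables the weight $w_0$, log register variables the weight $w_1$, and roster register variables the weight $w_2$, where
\[
w_0=\frac1{KV},\qquad w_1=\frac2{Kq},\qquad w_2=\frac{4T}{q}.
\]

There are eight \emph{places} on the real line. The \emph{depots} are $0$ and $1$. For each of the three weights $w$, depot $0$ has an \emph{outpost} at $-w$, and depot $1$ has one at $1+w$. Since $w_2\ge2w_1\ge4w_0$, an outpost of weight $w$ is at distance at least $w/2$ from every other place. Any two places are at distance at least $w_0$.

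The servers are a courier $j$ for each $j\in\F$, and a clerk $(\beta,l)$ for each depot $\beta\in\{0,1\}$ and each of the $2V$ literals $l$. For each depot $\beta$ there are the following types of request.
\begin{center}
\begin{tabular}{lll}
Type & Place & Eligible servers\\ \hline
transfer $(j,\beta)$, for $j\in\F$ & depot $1-\beta$ & courier $j$\\
check of a variable $y$ of weight $w$ & outpost of $\beta$ of weight $w$ & $(\beta,y)$ and $(\beta,\neg y)$\\
check of a clause of $\Phi$ & depot $\beta$ & $(\beta,l)$ for $l$ in the clause\\
check of $j\in\F$ & depot $\beta$ & $(\beta,\neg y_j)$ and courier $j$
\end{tabular}
\end{center}
An ineligible server has processing cost $2T$. Let $H$ be the total number of checks, and put
\[
G=2KVT,\qquad\Lambda=2bKGH(T+1).
\]
The set $\cS$ has one point for each of the $2b$ transfers and $\Lambda$ points for each check, and $p$ is uniform. Finally, let
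\[
\theta=\frac b{|\cS|},\qquad L=\left\lceil\frac{(1+1/K)T}{2\theta}\right\rceil .
\]

We analyze \emph{nominal} costs, in which every point is exactly at its place. To obtain a metric, number the points and shift the $i$th by $i\theta/(K|\cS|)$. Since $\theta/K<w_0$, the points become distinct, and the cost of a period changes by less than $\theta/K$. Multiplying all coordinates, processing costs and $\theta$ by $KqV|\cS|^2$ then gives a line instance of polynomial size. It remains to prove Lemma~\ref{lem:reduction} for nominal costs before this scaling, with $35$ and $20$ in place of $36$ and $21$.

Call a configuration \emph{covering} if every check has an eligible server at its place.

\begin{lem}\label{lem:cover}
(a) A covering configuration determines a record at each depot, and every courier required by that record is at that depot. Between two covering configurations, the clerks of a register whose content has changed travel a total distance of at least $1/K$ for a log register, and at least $2T$ for a roster register.

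(b) Suppose each depot has a record whose required couriers are present. Placing the clerks of true literals at their depot and the others at their outposts gives a covering configuration. Between configurations of this form, changing one log register costs at most $8/K$, changing one roster register costs at most $16T$, and changing the flags and gate variables of one depot costs at most $2/K$.
\end{lem}

\begin{proof}
For (a), declare $y$ true at depot $\beta$ exactly when the clerk $(\beta,\neg y)$ is at the outpost where $y$ is checked for $\beta$. One of the two clerks of $y$ is at that outpost. It follows that a clerk $(\beta,l)$ can be at depot $\beta$ only if $l$ is true. The remaining checks now show that $\Phi$ is satisfied and that required couriers are present.

If a variable $y$ of weight $w$ changes value, then $(\beta,\neg y)$ enters or leaves its outpost, and travels at least $w/2$. A changed register has at least $q$ changed variables, and $qw_1/2=1/K$ while $qw_2/2=2T$.

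For (b), each check is covered by construction. Changing a variable exchanges two clerks at cost $2w$. At most $2q$ variables of a register change, and at most $V$ variables have weight $w_0$.
\end{proof}

\subsection{The upper bound for true formulas}

Suppose $\Psi$ is true. By Lemma~\ref{lem:basic}(a) we may move servers between requests. We keep the couriers at the depots, with at least $a$ at each, and keep the clerks as in Lemma~\ref{lem:cover}(b). Initially each roster is the set of couriers at its depot, and both transcripts are empty.

Checks cost nothing. Neither does a transfer $(j,\beta)$ when $j$ is already at depot $1-\beta$. The other $b$ transfers are \emph{departures}, and their total probability is $\theta$ in every period. On a departure $(j,\beta)$, courier $j$ serves the request at cost one. We then take the first of the following steps that applies.
\begin{enumerate}
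\item If fewer than $a$ couriers remain at depot $\beta$, send $j$ back.
\item If the transcript at depot $\beta$ has fewer than $N$ rounds, append the honest round with coin $j$.
\item Otherwise, empty that transcript and replace the roster by the set of couriers now at depot $\beta$.
\end{enumerate}
In each case all required couriers are again present at both depots.

Step 2 costs at most $10/K$. Step 3 costs at most $16T+8N/K+2/K=24N/K+2/K$. We charge $24/K$ of this to each of the $N$ appends that built the discarded transcript. Apart from step 1, the cost per departure is therefore at most $1+34/K$.

The set of couriers at depot $0$ is an irreducible Markov chain on the subsets of $\F$ with size between $a$ and $b-a$. Its transition matrix is symmetric, so its stationary distribution is uniform. The sizes $a$ and $b-a$ are the least likely ones, so together they have stationary probability at most
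\[
\frac2{b-2a+1}\le\frac{2K}b\le\frac1K .
\]
Step 1 occurs only at these sizes, and so contributes at most $\theta/K$ to the average cost. The nominal average cost is at most $(1+35/K)\theta$, as required.

\subsection{The lower bound for false formulas}\label{sec:false}

Suppose $\Psi$ is false. Fix any initial configuration and any policy, continued arbitrarily after period $L$. Let $\Gamma$ be the nominal cost of the first $L$ periods. Write $(j_t,\beta_t)$ for the $t$th transfer requested. \emph{Gap} $v$ consists of the requests strictly between transfers $v$ and $v+1$, with gap $0$ preceding the first transfer.

Call the request sequence \emph{regular} if the first $L$ periods contain at least $T+1$ transfers, and each of the gaps $0,\dots,T$ can be cut into $G$ blocks that each contain every check.

The number of transfers in $L$ periods is binomial, with mean
\begin{equation}\label{eq:mean}
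(1+1/K)T\le2\theta L\le(1+2/K)T .
\end{equation}
By Chebyshev's inequality, the first condition fails with probability at most $2T/(T/K)^2\le1/K$. For the second, wait within a gap for each of the $H$ checks in turn, and repeat this $G$ times. Each wait is interrupted by a transfer with probability at most $2b/\Lambda$. The second condition therefore fails with probability at most $(T+1)GH\cdot2b/\Lambda=1/K$. Hence
\begin{equation}\label{eq:regular}
\Pr(\text{not regular})\le2/K .
\end{equation}

Let $X_v$ be the first covering configuration that occurs in gap $v$, counting the configuration at the start of the gap, if there is one. Write $(A_v^\beta,\tau_v^\beta)$ for its records. For $1\le t\le T$, call transfer $t$ \emph{fresh} if one of $X_0,\dots,X_{t-1}$ does not exist, or else if
\begin{equation}\label{eq:fresh}
j_t\in A_0^{\beta_t},\qquad j_t\notin\bigcup_{v<t}U(\tau_v^{\beta_t}),\qquad j_t\notin\{j_1,\dots,j_{t-1}\}.
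\end{equation}
Given everything that precedes it, transfer $t$ is uniform on $\F\times\{0,1\}$. For each depot, the last two conditions exclude at most $Tm(D+1)+T\le2TmD$ couriers. The probability that transfer $t$ is fresh is thus at least
\[
\frac{a-2TmD}b\ \ge\ \frac12-\frac1{2K}-\frac{3TmD}b\ \ge\ \frac12-\frac1K .
\]
So the number $Z\le T$ of fresh transfers satisfies $E[Z]\ge(1/2-1/K)T$.

We claim that on every regular sequence
\begin{equation}\label{eq:path}
\Gamma\ge2Z-2T/K .
\end{equation}
We may assume that $\Gamma<2T$. This has three consequences.
\begin{itemize}
\item No request in the first $L$ periods is served by an ineligible server.
\item All of $X_0,\dots,X_T$ exist. Otherwise each of the $G$ blocks of some gap would begin with an uncovered check. That check is requested during the block, which forces an eligible server to change place. The total cost would be at least $Gw_0=2T$.
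\item The rosters $A_v^\beta$ do not depend on $v\le T$, by Lemma~\ref{lem:cover}(a).
\end{itemize}

Now let transfer $t$ be fresh, so that (\ref{eq:fresh}) holds, and put $\beta=\beta_t$. Courier $j_t$ is on the roster of depot $\beta$ and is not a coin of $\tau_{t-1}^\beta$. It is therefore at depot $\beta$ in $X_{t-1}$, and travels at least one unit in order to serve the transfer. Call $t$ \emph{logged} if $j_t$ is a coin of $\tau_v^\beta$ for all $t\le v\le T$. If $t$ is not logged, then $j_t$ is required at depot $\beta$ in some $X_v$ with $v\ge t$, and travels a second unit to return.

Let $Z_\beta$ be the number of logged fresh transfers with $\beta_t=\beta$. Fresh transfers involve distinct couriers, so the couriers pay at least $2Z-Z_0-Z_1$.

Apply Lemma~\ref{lem:rewrite} to $\tau_0^\beta,\dots,\tau_T^\beta$ and these $Z_\beta$ transfers. The prefixes counted by $P_v$ have different lengths, so at least $P_v$ log registers of depot $\beta$ change between $X_{v-1}$ and $X_v$. By Lemma~\ref{lem:cover}(a), the clerks of depot $\beta$ pay at least
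\[
\frac1K\sum_{v=1}^TP_v\ \ge\ Z_\beta-(m+1)^K\ =\ Z_\beta-T/K .
\]
Adding the costs of the couriers and of the two groups of clerks proves (\ref{eq:path}).

Finally, (\ref{eq:path}) and (\ref{eq:regular}), together with $\Gamma\ge0$ and $Z\le T$, give
\begin{equation}\label{eq:final}
E[\Gamma]\ \ge\ 2E[Z]-\frac{2T}K-2T\Pr(\text{not regular})\ \ge\ (1-8/K)\,T .
\end{equation}
By (\ref{eq:mean}) we have $T\ge2\theta L(1-2/K)$, and so $E[\Gamma]\ge(2-20/K)\theta L$. This completes the proof of Lemma~\ref{lem:reduction}. \hfill$\blacksquare$

\section{Computing decentralized policies}

In this section we consider the other side of the threshold. For identical servers, \cite{CL} obtains efficient algorithms from constant-factor approximations for the $k$-median problem, and asks whether these extend to its generalizations of that problem. For server-dependent costs the answer is negative unless $\mathrm{P}=\mathrm{NP}$. The reduction uses only checks. Like the offline hardness proof in \cite{GKP}, it relies on recurring requests to enforce a covering constraint.

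\begin{thm}\label{thm:np}
For every fixed $\rho\ge2$, the problem $\Gap_\rho$ is NP-complete, and approximating $M$ within a factor $\rho$ is NP-hard. Both hardness statements hold on line instances.
\end{thm}

\begin{proof}
By (\ref{eq:CL}), the NP condition $M\le\lambda$ holds when $J^*\le\lambda$ and fails when $J^*>2\lambda$. This gives membership.

Given a 3CNF formula, take one server per literal. For each variable create a point at place $1$, for which its two literals are eligible. For each clause create a point at place $0$, for which its literals are eligible. Ineligible servers have processing cost one. Let $p$ be uniform on these $H$ points, put $\eta=1/(4\lceil\rho\rceil H)$, and shift the $i$th point by $i\eta/H$.

As in Lemma~\ref{lem:cover}, a covering configuration exists exactly when the formula is satisfiable. If one exists, no server need ever change place, and $M\le J^*\le\eta$. Otherwise, from every configuration some request costs at least $1-\eta$, and $J^*\ge M\ge(1-\eta)/H>\rho\eta$. Scaling by $H/\eta$ gives a line instance.
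\end{proof}

The difficulty in Theorems~\ref{thm:value} and~\ref{thm:policy} does not come from this static problem. In the instances of Section~\ref{sec:hard}, a configuration as in Lemma~\ref{lem:cover}(b), with empty transcripts and all couriers at the depots, is easy to write down and has nominal static cost $\theta$. No configuration does better, since the two transfers of each courier together cost at least one.

\section{Extensions}

In this section we show that the same threshold applies when the servers differ only in their travel costs, and that it also limits the method of proof used in \cite{CL}.

\subsection{Server-dependent travel costs only}

\begin{thm}\label{thm:travel}
Theorems~\ref{thm:value} and~\ref{thm:policy} remain true if line instances are replaced by unary instances with uniform $p$, server-dependent metrics, and all processing costs equal to zero.
\end{thm}

\begin{proof}
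Take the construction of Section~\ref{sec:hard}, with the same $\theta$ and $L$. Replace each point by $KkL$ copies, which leaves the distribution of request types unchanged. Separate the points of the enlarged set by shifts of at most $\theta/K$, as before. Let $\iota_u(s)$ be $1$ if $u$ was ineligible for $s$, and $0$ otherwise. Remove the processing costs, and define the metrics
\[
d_u(s,s')=|s-s'|+2T\bigl(\iota_u(s)+\iota_u(s')\bigr)\qquad(s\ne s').
\]

The policy for true formulas dispatches only eligible servers, so its average cost is still at most $(1+36/K)\theta$.

For false formulas, add to the definition of regularity the condition that none of the first $L$ requests is at a point currently occupied by a server. This fails with probability at most $Lk/(KkL)=1/K$. When it holds, every ineligible dispatch pays the extra $2T$, so the cost of $L$ periods is at least $\Gamma-\theta L/K$. Repeating (\ref{eq:final}) with $\Pr(\text{not regular})\le3/K$ gives $W_L(x)\ge(2-25/K)\theta L$. After scaling to integers, both proofs apply with $25$ in place of $21$ in (\ref{eq:K}).
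\end{proof}

\subsection{Performance bounds}

The lower bound in (\ref{eq:CL}) is obtained in \cite{CL} from a general inequality. In our notation it states that, for every function $h:\cS^k\times\cS\to\mathbb{R}$,
\begin{equation}\label{eq:drift}
J^*\ \ge\ \min_{x,s,u}\Bigl\{d_u(x_u,s)+c_u(s)+\sum_{s'\in\cS}p(s')h(x',s')-h(x,s)\Bigr\},
\end{equation}
where $x'$ is $x$ with server $u$ moved to $s$. The choice $h(x,s)=\min_u\{d_u(x_u,s)+c_u(s)\}$ makes the right side at least $M\ge J^*/2$. One might hope that a more elaborate $h$ always certifies a larger fraction of $J^*$.

\begin{thm}\label{thm:drift}
Assume $\PSPACE\ne\Sigma_2^p$. For every $1<\rho<2$ and every constant $C$, there is a line instance $I$ on which the right side of (\ref{eq:drift}) is less than $J^*/\rho$ for every rational-valued $h$ computed by a Boolean circuit of size at most $|I|^C$.
\end{thm}

\begin{proof}
Suppose not, choose $K$ as in (\ref{eq:K}), and apply Lemma~\ref{lem:reduction}. If $\Psi$ is false, some circuit of this size makes the right side of (\ref{eq:drift}) at least $J^*/\rho>(1+36/K)\theta$. If $\Psi$ is true, no function $h$ makes it exceed $(1+36/K)\theta$. Thus $\Psi$ is false exactly when there exists such a circuit for which, for all $x,s,u$, the expression in braces exceeds $(1+36/K)\theta$. That expression can be evaluated in polynomial time, so $\PSPACE=\Sigma_2^p$.
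\end{proof}

\section{Conclusion}

For the stochastic $k$-server problem with server-dependent costs, the factor two of Cogill and Lall is the exact point at which approximation passes from NP-complete to PSPACE-complete. Unless $\PSPACE=\MA$, no controllers of polynomial size have a better constant worst-case guarantee than their decentralized policy.

Our instances have many servers, and they depend on the servers being distinguishable, through either their processing costs or their metrics. The proofs therefore do not apply to identical servers, with one request per period or with several. The best factor achievable by polynomial-size controllers in those models is not determined here.

\begin{thebibliography}{99}

\bibitem{AAKMR} E. Allender, S. Arora, M. Kearns, C. Moore and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. \emph{Advances in Neural Information Processing Systems 15}, 2002.

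\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1(4), 1980.

\bibitem{Castenow} J. Castenow, B. Feldkord, T. Knollmann, M. Malatyali and F. Meyer auf der Heide. The $k$-server with preferences problem. \emph{SPAA}, 2022. arXiv:2205.11102.

\bibitem{Christou} D. Christou. The competitive ratio of stochastic $k$-server. arXiv:2612.11992, 2026.

\bibitem{CL} R. Cogill and S. Lall. On decentralized policies for the stochastic $k$-server problem. arXiv:math/0605188, 2006.

\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM Journal on Computing}, 26(2), 1997.

\bibitem{DEHLS} S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat and S. Seddighin. Stochastic $k$-server: How should Uber work? \emph{ICALP}, 2017. arXiv:1705.05755.

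\bibitem{GKP} A. Gupta, A. Kumar and D. Panigrahi. Efficient algorithms and hardness results for the weighted $k$-server problem. arXiv:2307.11913, 2023.

\bibitem{KLNP} R. Kumar, R. Levin, J. Naor and D. Panigrahi. The randomized $k$-server conjecture is true, for i.i.d.\ requests. arXiv:2612.20155, 2026.

\bibitem{Liberatore} P. Liberatore. The size of MDP factored policies. \emph{AAAI}, 2002.

\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem{Mehlhorn} K. Mehlhorn. Lower bounds on the efficiency of transforming static data structures into dynamic structures. \emph{Mathematical Systems Theory}, 15, 1981.

\bibitem{PPSW} C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. \emph{EC}, 2021. arXiv:2102.10261.

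\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{Shamir} A. Shamir. IP = PSPACE. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem{Shen} A. Shen. IP = PSPACE: Simplified proof. \emph{Journal of the ACM}, 39(4), 1992.

\end{thebibliography}

\end{document}
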